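# A Short Convergence Proof for Discretized After-State Reinforcement Learning With a Self-Normalized Noise Tail

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the main theorem of Wu, Jiang, and Tellambura on after-state learning for energy harvesting cognitive radio. The theorem assumes discounting, finitely many actions and after-state clusters, rewards with bounded second moments, fresh samples, and Robbins–Monro step sizes. It states that learning converges with probability 1, and it bounds the value error and the policy loss by the discretization error. The original proof obtains convergence from a theorem on asynchronous stochastic approximation, whose classical proof treats noise averaging, boundedness, and contraction separately. We replace these three arguments by a single one. The noise is divided by the running maximum of the error, and the tail of the resulting series is scaled back and added to the error. One scalar inequality then yields boundedness and convergence together. The full theorem follows with its original constants. Apart from basic measure theory, we use only Banach's fixed point theorem and the convergence theorem for square-integrable martingales.**

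***Index Terms*—After-state, almost sure convergence, asynchronous stochastic approximation, cognitive radio, reinforcement learning.**

## I. Introduction

An energy harvesting cognitive radio spends one limited energy supply on spectrum sensing, channel probing, and transmission. Wu, Jiang, and Tellambura [1] model these decisions as a two-stage Markov decision process (MDP). They group its continuous after-states into finitely many clusters and learn one value per cluster from samples. Their main result [1, Theorem 3] shows that this reinforcement learning (RL) algorithm converges and that its limit is nearly optimal.

The difficult part of that result is convergence. The rewards are unbounded, so the iterates have no deterministic bound. Moreover, different clusters may be updated at very different rates. Reference [1] handles both issues by citing [2, Proposition 4.4]. Here we prove the whole theorem, including the part that was cited.

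### A. Related Works

The relevant arguments fall into four groups.

*1) Rescaling Arguments:* The result used in [1] goes back to Tsitsiklis [3] and to Jaakkola, Jordan, and Singh [4]. The proof in [2], [3] first shows that recursively averaged noise vanishes. It then proves boundedness, using a piecewise constant scale that follows the running maximum of the iterates. Finally, it confines the iterates to a sequence of shrinking boxes. The proof in [4] combines a scalar convergence lemma with a scale invariance argument. Karandikar and Vidyasagar [5] also normalize by a running maximum, and work with doubly indexed auxiliary processes.

*2) Comparison With Averaged Noise:* Szepesvári and Littman [6] compare the algorithm with an auxiliary recursion whose targets are evaluated at the fixed point. That recursion must then be shown to converge. Wainwright [7] derives a sandwich bound from the noise at the fixed point. Chandak [8] subtracts averaged noise from the iterates to obtain finite-time bounds by elementary means. Both [7] and [8] use one step size for all coordinates. The survey [9] treats tabular Q-learning through a lemma for bounded processes, which passes from small martingale tails to small weighted noise sums.

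*3) Action Replay:* Watkins and Dayan [10] interpret Q-learning iterates as optimal values of an auxiliary MDP. Regehr and Ayoub [11] give a detailed elementary version for finite MDPs with bounded rewards, taking the scalar Robbins–Monro theorem as given.

*4) Approximation Bounds:* Contraction bounds for aggregated value functions appear in Gordon [12] and in Tsitsiklis and Van Roy [13]. The loss of a greedy policy is bounded by Singh and Yee [14]. Our proofs of the two performance bounds are these standard arguments, and we claim no novelty for them.

### B. Motivations, Problem Statement and Contributions

The convergence proofs above first control an auxiliary noise process and then transfer that control to the algorithm. We seek a proof of [1, Theorem 3] that needs neither a noise averaging lemma nor a preliminary boundedness argument. The contributions are as follows.

1) We give a short proof of almost sure convergence for finite-dimensional asynchronous stochastic approximation (Lemma 2). It assumes contraction toward the solution in the maximum norm, Robbins–Monro step sizes in $[0,1]$, and martingale difference noise whose conditional variance grows at most quadratically. The statement is classical, and the contribution is the proof.

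2) We derive all three statements of [1, Theorem 3] under the hypotheses used there (Theorem 1). No result of [1] and no stochastic approximation theorem is invoked.

Two ingredients are borrowed. Normalization by a running maximum comes from [3], [5], which are the closest earlier proofs. Adding a sum of future noise terms to an iterate is the idea of the perturbed state method [15]. To our knowledge, the new step is to combine them in identity (12), so that the growth of the running maximum cancels in inequality (13).

Notation convention: $\|\cdot\|$ is the maximum (supremum) norm. Functions on a finite set are treated as vectors, and products of vectors are coordinatewise. As in [1], $\beta$ is an after-state, $k$ a cluster, $l$ an iteration index, and $\gamma\in[0,1)$ the discounting factor.

## II. System Model

Let $\mathbb{D}$ be the after-state space. From $\beta\in\mathbb{D}$, the system moves in three steps.

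1) An exogenous variable $X$ is drawn from $f_X(\cdot|\beta)$, which produces the state $s=[\beta,X]$.

2) An action $a$ is selected from a nonempty set $\mathbb{A}(\beta)\subseteq\{1,\ldots,A\}$, and a reward $r(s,a)\ge0$ is earned.

3) The next after-state is $\varrho_i(s,a)$ with probability $p_i(\beta,a)$, for $i=1,\ldots,\mathcal{N}(a)$.

All maps, kernels, and policies are measurable. We write $\mathbb{E}_{X|\beta}$ for expectation over $X$ in step 1.

In the radio of [1], $\beta$ is either a belief and a battery level (before sensing) or a battery level alone (before transmitting). In the first case, $X$ is the harvested energy, there are three actions, and the reward is zero. In the second, $X$ is the channel gain, the action is one of finitely many energy levels, and the reward is the amount of data sent. The specific functions $p_i$ and $\varrho_i$ of [1, Table I] play no role below.

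The next condition is Assumption 1 of [1].

*Assumption 1:* There are constants $L_1,L_2$ such that $\mathbb{E}_{X|\beta}[r([\beta,X],a)^j]\le L_j$ for $j=1,2$, all $\beta$, and all $a\in\mathbb{A}(\beta)$.

Put $\bar r(s)\triangleq\max_a r(s,a)$. Bounding the maximum by a sum gives

$$\mathbb{E}_{X|\beta}\big[\bar r([\beta,X])^j\big]\le AL_j,\qquad j=1,2. \tag{1}$$

## III. After-State Formulation

The after-state value of a stationary deterministic policy $\pi$ is

$$J^\pi(\beta)\triangleq\mathbb{E}\left[\sum_{\tau=0}^{\infty}\gamma^{\tau+1}r(s_\tau,\pi(s_\tau))\right], \tag{2}$$

where $s_0=[\beta,X],s_1,\ldots$ are the states visited under $\pi$. This agrees with [1, (23)].

Let $\mathbb{F}$ be the Banach space of bounded measurable functions on $\mathbb{D}$. For $J\in\mathbb{F}$ and $s=[\beta,x]$, define

$$Q_J(s,a)\triangleq r(s,a)+\sum_{i=1}^{\mathcal{N}(a)}p_i(\beta,a)J(\varrho_i(s,a)), \tag{3}$$

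$$(TJ)(\beta)\triangleq\gamma\,\mathbb{E}_{X|\beta}\Big[\max_a Q_J([\beta,X],a)\Big], \tag{4}$$

$$(T^\pi J)(\beta)\triangleq\gamma\,\mathbb{E}_{X|\beta}\big[Q_J([\beta,X],\pi([\beta,X]))\big]. \tag{5}$$

*Lemma 1:* Under Assumption 1, $T$ and $T^\pi$ are $\gamma$-contractions of $\mathbb{F}$. The operator $T$ has a unique fixed point $J^*\in\mathbb{F}$, and the unique fixed point of $T^\pi$ in $\mathbb{F}$ is $J^\pi$.

*Proof:* See Appendix A. ■

The equation $J=TJ$ is the after-state Bellman equation [1, (14)]. Hence $J^*$ is the after-state value function of [1].

## IV. Reinforcement Learning Algorithm

### A. After-State Space Discretization

A map $\omega:\mathbb{D}\to\mathbb{K}$ assigns each after-state to one of finitely many clusters. Each cluster $k$ has a representative $q(k)$ with $\omega(q(k))=k$. The discretization error is

$$\xi\triangleq\sup_{\beta\in\mathbb{D}}\big|J^*(\beta)-J^*(q(\omega(\beta)))\big|. \tag{6}$$

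A vector $g\in\mathbb{R}^{\mathbb{K}}$ represents the function $g\circ\omega\in\mathbb{F}$. Its greedy policy $\hat\pi(s|g)$ selects a maximizer of $Q_{g\circ\omega}(s,\cdot)$, with any measurable rule for ties.

### B. Learning From Data Samples

Fix any $g_0\in\mathbb{R}^{\mathbb{K}}$. Iteration $l$ uses a set of clusters $\bar K_l\subseteq\mathbb{K}$, step sizes $\alpha_l(k)\in[0,1]$, and one sample $x_l$. For $k\in\bar K_l$, it computes

$$g_{l+1}(k)=(1-\alpha_l(k))g_l(k)+\alpha_l(k)\delta_l(k), \tag{7}$$

$$\delta_l(k)\triangleq\gamma\max_a Q_{g_l\circ\omega}([q(k),x_l],a). \tag{8}$$

The other coordinates stay unchanged, and for them we set $\alpha_l(k)=0$.

Let $\mathcal{F}_l$ be the history just before the value of $x_l$ is revealed, including the choice of $\bar K_l$ and $\alpha_l$. The samples are *fresh*: given $\mathcal{F}_l$, the law of $x_l$ is $f_X(\cdot|q(k))$ for every $k\in\bar K_l$.

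This is the sampling model of [1, Algorithm 1], where a new energy sample updates $N$ sensing-probing clusters and a new channel sample updates $N$ transmitting clusters. Freshness is also what makes the noise centered in the proof in [1].

### C. Convergence and Performance Bounds

We can now state [1, Theorem 3].

*Theorem 1:* Suppose that Assumption 1 holds, that the samples are fresh, and that with probability 1

$$\sum_{l=0}^\infty\alpha_l(k)=\infty,\qquad\sum_{l=0}^\infty\alpha_l^2(k)<\infty,\qquad\forall k\in\mathbb{K}. \tag{9}$$

Then:

i) $g_l$ converges with probability 1 to a deterministic vector $g_\infty$;

ii) $J_\infty\triangleq g_\infty\circ\omega$ satisfies $\|J^*-J_\infty\|\le\dfrac{\xi}{1-\gamma}$;

iii) $\pi_\infty\triangleq\hat\pi(\cdot|g_\infty)$ satisfies $\|J^*-J^{\pi_\infty}\|\le\dfrac{2\gamma\xi}{(1-\gamma)^2}$.

*Proof:* See Appendix B. ■

*Remark 1:* The proof studies the ratio of the current error to its running maximum, floored at 1. This ratio is bounded by construction, so its upper limit $c$ is finite before anything is known about stability. One inequality gives $c\le\gamma c$, and thus $c=0$. The running maximum can grow only when the ratio equals 1, so it is eventually constant.

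*Remark 2:* Table I compares this argument with the one on which [1] relies. For the present algorithm, the classical route can be shortened by evaluating the noise at the fixed point, as in [6], [7]. That route still proves that averaged noise vanishes, bounds the remaining error, and then shows that it contracts. Our proof does not need the first two of these steps. In fact, the noise averaging lemma is the special case $v_l=0$ of Lemma 2.

**TABLE I. Steps in the Proof of Convergence**

| Task | Proof in [2], [3] | This paper |
|---|---|---|
| Noise | Convergence lemma for averaged noise, and uniform control of its restarts | The tail of a convergent series tends to zero |
| Boundedness | Separate rescaling theorem | By-product of $c=0$ |
| Contraction | Induction over shrinking boxes | Inequality (13) |

*Remark 3:* The proof places no condition on the relative update rates of the clusters. It also needs no independence between coordinates, so one sample may be shared by all clusters in $\bar K_l$.

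## V. Conclusions

This paper gave a self-contained proof of the convergence theorem and performance bounds of [1], with the same hypotheses and constants. The convergence argument uses one martingale series per cluster and one pathwise inequality. Since Lemma 2 does not refer to the radio model, the same proof serves for any finite-dimensional asynchronous recursion that meets its three conditions.

## Appendix A
## Proof of Lemma 1

By (1), $T$ and $T^\pi$ map $\mathbb{F}$ into itself. The $p_i$ are probabilities, so $|Q_J-Q_{J'}|\le\|J-J'\|$ everywhere. Maxima and expectations preserve this bound, and hence both operators are $\gamma$-contractions. By Banach's theorem, each has a unique fixed point, which is the limit of its iterates from any starting function.

Conditioning on the first transition shows inductively that $((T^\pi)^n0)(\beta)$ is the expected sum of the first $n$ terms in (2). By monotone convergence, its limit is $J^\pi(\beta)$. Thus $J^\pi$ is the fixed point of $T^\pi$. ■

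## Appendix B
## Proof of Theorem 1

### A. Proof of Statement (i)

We use the martingale convergence theorem in the following form [16, Section 12.13]. Let $Y_l$ be square-integrable and $\mathcal{F}_{l+1}$-measurable, with $\mathbb{E}[Y_l|\mathcal{F}_l]=0$. If $\sum_l\mathbb{E}[Y_l^2|\mathcal{F}_l]<\infty$ with probability 1, then $\sum_lY_l$ converges with probability 1.

*Lemma 2:* Let $\mathbb{K}$ be finite, let $\gamma\in[0,1)$ and $C<\infty$ be constants, and let $(\mathcal{F}_l)$ be a filtration. Consider random vectors in $\mathbb{R}^{\mathbb{K}}$ that satisfy

$$\Delta_{l+1}=(1-\alpha_l)\Delta_l+\alpha_l(v_l+w_l), \tag{10}$$

where $\Delta_l$ and $\alpha_l$ are $\mathcal{F}_l$-measurable and $w_l$ is $\mathcal{F}_{l+1}$-measurable. Suppose that, with probability 1, for all $k$ and $l$:

a) $\|v_l\|\le\gamma\|\Delta_l\|$;

b) $\alpha_l(k)\in[0,1]$, and (9) holds;

c) $\mathbb{E}[w_l(k)|\mathcal{F}_l]=0$ and $\mathbb{E}[w_l^2(k)|\mathcal{F}_l]\le C(1+\|\Delta_l\|^2)$.

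Then $\Delta_l\to0$ with probability 1.

*Proof:* Let $m_l\triangleq\max\{1,\|\Delta_0\|,\ldots,\|\Delta_l\|\}$. Given $\mathcal{F}_l$, the variable $\alpha_l(k)w_l(k)/m_l$ has mean zero and second moment at most $2C\alpha_l^2(k)$. By martingale convergence, with probability 1 the tails

$$R_l\triangleq\sum_{j\ge l}\frac{\alpha_jw_j}{m_j} \tag{11}$$

exist and tend to zero. Fix a sample path on which this, a), and b) hold. The rest of the proof is deterministic.

Set $u_l\triangleq\Delta_l+m_lR_l$. Substituting $\alpha_lw_l=m_l(R_l-R_{l+1})$ into (10) gives

$$u_{l+1}=(1-\alpha_l)u_l+\alpha_l(v_l+m_lR_l)+(m_{l+1}-m_l)R_{l+1}. \tag{12}$$

Let $c\triangleq\limsup_l\|\Delta_l\|/m_l\le1$, and take any $\lambda>\gamma c$. By a) and $R_l\to0$, there is an $n$ such that $\|v_l+m_lR_l\|\le\lambda m_l$ and $\|R_{l+1}\|\le\lambda$ for all $l\ge n$. Since $m_{l+1}\ge m_l$, the triangle inequality in (12) yields

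$$|u_{l+1}(k)|-\lambda m_{l+1}\le(1-\alpha_l(k))\big(|u_l(k)|-\lambda m_l\big),\qquad l\ge n. \tag{13}$$

Iterate (13) and divide by $m_l\ge1$ to obtain

$$\frac{|\Delta_l(k)|}{m_l}\le\|R_l\|+\frac{|u_l(k)|}{m_l}\le\|R_l\|+\lambda+|u_n(k)|\prod_{j=n}^{l-1}(1-\alpha_j(k)).$$

The product tends to zero because $\sum_j\alpha_j(k)=\infty$. As $\mathbb{K}$ is finite, $c\le\lambda$. Letting $\lambda\downarrow\gamma c$ gives $c\le\gamma c$, so $c=0$.

In particular, $\|\Delta_l\|<m_l$ for all large $l$, which forces $m_l=m_{l-1}$. So $m_l$ is eventually constant, and $c=0$ means that $\Delta_l\to0$. ■

We apply the lemma to (7). Define $(Hg)(k)\triangleq(T(g\circ\omega))(q(k))$. By Lemma 1, $H$ is a $\gamma$-contraction of $\mathbb{R}^{\mathbb{K}}$. Let $g_\infty$ be its fixed point, and put

$$\Delta_l=g_l-g_\infty,\qquad v_l=Hg_l-Hg_\infty,\qquad w_l(k)=\begin{cases}\delta_l(k)-(Hg_l)(k),&k\in\bar K_l,\\0,&\text{otherwise.}\end{cases}$$

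Then (10), a), and b) hold. For $k\in\bar K_l$, freshness gives $\mathbb{E}[\delta_l(k)|\mathcal{F}_l]=(Hg_l)(k)$, so $w_l(k)$ has conditional mean zero. Also, $|\delta_l(k)|\le\bar r([q(k),x_l])+\|g_\infty\|+\|\Delta_l\|$. Hence, by (1),

$$\mathbb{E}[w_l^2(k)|\mathcal{F}_l]\le\mathbb{E}[\delta_l^2(k)|\mathcal{F}_l]\le3\big(AL_2+\|g_\infty\|^2+\|\Delta_l\|^2\big).$$

This verifies c), and Lemma 2 shows that $g_l\to g_\infty$ with probability 1.

### B. Proof of Statement (ii)

Let $\beta\in\mathbb{D}$ and $k=\omega(\beta)$. The equation $g_\infty=Hg_\infty$ says that $J_\infty(\beta)=(TJ_\infty)(q(k))$. By (6) and $J^*=TJ^*$,

$$|J^*(\beta)-J_\infty(\beta)|\le\xi+\big|(TJ^*-TJ_\infty)(q(k))\big|\le\xi+\gamma\|J^*-J_\infty\|.$$

Taking the supremum over $\beta$ and rearranging proves (ii).

### C. Proof of Statement (iii)

Write $\pi=\pi_\infty$. This policy is greedy for $J_\infty$, so $T^\pi J_\infty=TJ_\infty$. Together with Lemma 1, this gives

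$$J^*-J^\pi=(TJ^*-TJ_\infty)+(T^\pi J_\infty-T^\pi J^*)+(T^\pi J^*-T^\pi J^\pi).$$

Therefore $\|J^*-J^\pi\|\le2\gamma\|J^*-J_\infty\|+\gamma\|J^*-J^\pi\|$. All these norms are finite by Lemma 1. Rearranging and applying (ii) gives $\|J^*-J^\pi\|\le2\gamma\xi/(1-\gamma)^2$. ■
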